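# Thompson Sampling Can Collude Forever When Both Players Have Strictly Dominant Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeat a matrix game, and each runs Gaussian Thompson sampling on its own rewards. Xiong, Chen and Gao proved convergence to the Nash equilibrium under a condition that makes the worst payoff of the equilibrium action exceed the best payoff of every other action. We show that this condition cannot be weakened to strict dominance. For every $\varepsilon>0$ we construct an open set of $5\times5$ games, including symmetric ones, in which both players have a strictly dominant action. In these games the following event has positive probability for all prior means, and probability at least $1-\varepsilon$ for suitable ones: the equilibrium is never played, while a pair of dominated actions that pays both players more has lower frequency at least $1-\varepsilon$ and logarithmic density one. Only $O(\log^*T)$ price wars occur by round $T$. The dominant action is tried and abandoned in each of them, because Gaussian sampling violates independence of irrelevant alternatives.

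## 1 Introduction

Firms that delegate pricing to learning algorithms may reach supracompetitive outcomes without communicating. This is known as *algorithmic collusion*. Simple bandit algorithms are a natural test case, since they observe nothing about the rival and cannot condition a punishment on its conduct.

Xiong, Chen and Gao (2024) study this problem for Thompson sampling. They prove almost sure convergence to the unique pure equilibrium $(1,1)$ when Player 1's payoffs satisfy

$$\max_{m\ne1}|A_{i,1}-A_{i,m}|+\max_{m\ne1}|A_{k,1}-A_{k,m}|<|A_{i,1}-A_{k,1}|\qquad(i\ne k),\tag{1}$$

Player 2's payoffs satisfy the analogous condition, and there are no ties. Condition (1) implies $A_{1,j}>A_{k,j'}$ for all $k\neq1$ and all $j,j'$. Thus action 1 wins even when it is compared with another action against a *different* action of the rival.

Strict dominance asks for this inequality only when $j=j'$. It is the most natural weakening of (1), and it is the guarantee that strategy-proof market design aims to provide. This leads to our question:

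> *If both players have a strictly dominant action, must two Thompson samplers learn to play it?*

We show that the answer is no.

### 1.1 A Motivating Example

Each player has five actions: defect ($D$), cooperate ($C$), a lure ($L$), and two punishments ($U$, $V$). For parameters $0<\eta\ll\lambda\ll\varepsilon\ll1$, consider the following payoffs, with the player's own action as the row:

$$
G=\begin{array}{c|ccccc}
 & D & C & L & U & V\\ \hline
D & 1/2 & 1 & 1000 & 0 & -1\\
C & -1/\varepsilon & 1 & -1/\lambda & -1/(100\lambda) & -1\\
L & -2 & 1 & -2 & -1 & -10\\
U & -1/\eta & -2 & 1000 & -2 & -2\\
V & 1/4 & -1/\eta & -2 & -2 & -2
\end{array}\tag{2}
$$

Add $4\eta/5,\ 0,\ 3\eta/5,\ 2\eta/5,\ \eta/5$ to the five rows. In the resulting symmetric game $D$ is strictly dominant, and $D$ and $C$ form a Prisoner's Dilemma.

Suppose the players have cooperated for a long time. One of them eventually explores $L$ and adopts it. This starts a price war in which that player discovers $D$ and profits from it. The rival then turns to $V$, and the deviator's estimates of $C$, $L$ and $D$ fall together. When the rival returns to $C$, these three estimates race upward.

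One expects $D$ to win this race. It lost less per play during the decline, so its estimate had to be updated at a higher rate to fall at the same speed. It enters the recovery with both a higher learning rate and a higher payoff. Nevertheless, $C$ wins. As $L$ drops out, its choice probability passes disproportionately to $C$, and this outweighs the advantage of $D$.

### 1.2 Our Contributions

**A limit on the convergence theorem.** Theorem 1 shows that this cycle can repeat forever in every game near the example. It does so with positive probability for all prior means, and with probability at least $1-\varepsilon$ for suitable ones. The algorithm and the noise are those of Xiong, Chen and Gao. Hence (1) cannot be replaced by strict dominance, or by any property that strict dominance implies, such as uniqueness of the coarse correlated equilibrium.

**A mechanism for abandoning a dominant action.** Thompson sampling is a probit choice rule whose variances depend on past play. Lemma 5 shows that removing a rarely played action can shift the odds between the other two toward the more familiar one. This lets a player abandon an action that is better against every action of the rival, just after playing it for a constant fraction of the history.

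**The spacing of price wars.** The wars in our games occur at times $n_i$ with $\log n_{i+2}\asymp n_i$. An elementary converse, Proposition 1, shows that they cannot stop and that their number cannot have a smaller order than $\log^*T$.

### 1.3 Literature Review

The closest work is Xiong, Chen and Gao (2024). Besides their convergence theorem, they report simulations of a Prisoner's Dilemma in which some runs are still cooperative after $10^6$ rounds. They do not prove that collusion can persist. We know of no earlier proof of permanent collusion between two Thompson samplers with strictly dominant actions. Failures of Thompson sampling are known against an opponent using a different policy (O'Donoghue, Lattimore and Osband 2021) and under exogenous nonstationarity (Qin and Russo 2022).

For other algorithms, Calvano et al. (2020) find collusion among Q-learners with memory, and Liu, Xu and Zhao (2026) give conditions under which it has positive stationary frequency. Hansen, Misra and Pai (2021) and Douglas, Provost and Sundararajan (2024) trace collusion among bandit learners to synchronized play. Banchio and Mantegazza (2022) show, through a fluid approximation, that unequal learning rates across actions can sustain cooperation between $\varepsilon$-greedy Q-learners. Our explanation in terms of learning rates follows theirs. Here the rates are generated by the posterior, and we control the stochastic process over an infinite horizon.

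On the positive side, dominated actions disappear under mean-based algorithms (Bichler, Durmann and Oberlechner 2024) and domination-avoiding agents (Nisan and Zerah 2026). Theorem 1 shows that this conclusion fails for Gaussian Thompson sampling, even when a single round of elimination solves the game.

We borrow three further ideas. Starting from tied actions and then perturbing the payoffs is the device of Hofbauer and Sandholm (2011). The failure of independence of irrelevant alternatives under Gaussian noise is classical (Yellott 1977). Combining Gaussian concentration with anti-concentration is standard in the analysis of Thompson sampling (Agrawal and Goyal 2017).

## 2 Two-Player Game with Thompson Sampling

### 2.1 Problem Formulation

Let $(A,B)$ be the expected payoff matrices. We write $u(k,j)$ for the expected payoff of the player under discussion when it plays $k$ and its rival plays $j$. This is $A_{k,j}$ for Player 1 and $B_{j,k}$ for Player 2. Rewards have independent $\mathcal N(0,\sigma^2)$ noise, and each player observes only its own action and reward.

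A player has independent Gaussian priors of variance $\sigma^2$ on its actions. The *count* $N_k$ is one plus the number of plays of $k$. The *mean* $x_k$ is the prior mean plus the sum of the rewards of $k$, divided by $N_k$. In round $t$ the player chooses the action with the largest sample

$$\theta_k=x_k+\sigma Z_{k,t}/\sqrt{N_k},$$

where all the $Z$'s of both players are independent standard normals. The chosen actions are $(i_t,j_t)$, and their conditional distributions given the past are $\varphi_t,\psi_t$.

The model of Xiong, Chen and Gao is $\sigma=1$. A general $\sigma$ is their model applied to the game $(A/\sigma,B/\sigma)$.

### 2.2 Game Dynamics

Two descriptions of the algorithm will be useful. Over long periods it resembles an index policy. Define

$$I_k(z)=x_k+z/\sqrt{N_k}.$$

An abandoned action is tried again at about the time when $I_k(\sigma\sqrt{2\log t})$ reaches the mean of the action in use.

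When several actions have counts $\pi_kn$ and means within about $n^{-1/2}$ of each other, the algorithm is a probit rule. For weights $\pi_k>0$, define

$$p_k(\xi)=\mathsf P\Big(k=\arg\max_l\{\xi_l+Z_l/\sqrt{\pi_l}\}\Big),\qquad r_k(\xi)=p_k(\xi)/\pi_k.\tag{3}$$

We call $r_k$ the *learning rate* of $k$. The function $p_k$ is Lipschitz, invariant under a common shift, strictly increasing in $\xi_k$, and strictly decreasing in every other coordinate.

### 2.3 Assumptions and Equilibrium

**Assumption 1.** For each player, $|u(k,j)-G_{k,j}|<\eta$ for all $k,j$, and $u(L,C)>u(C,C)$.

We first take $\varepsilon$ small, then $\lambda$ small given $\varepsilon$, and then $\eta$ small given both. In particular, $\gamma=\sqrt{\lambda/\varepsilon}$ is small and $\eta\ll\gamma$. None of these choices depends on $\sigma$.

The symmetric game of Section 1.1 satisfies Assumption 1, has no ties within a column, and has $D$ strictly dominant. These properties hold throughout a neighborhood of that game. There $(D,D)$ is the unique equilibrium and pays about $1/2$, while $(C,C)$ pays about $1$.

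## 3 Main Results

### 3.1 Preliminary Results

The five lemmas below are proved in Appendices A and B. For a large integer $m_0$, put

$$\ell(t)=\log(t+m_0),\quad \beta(t)=\sigma\sqrt{2\ell(t)+4\log\ell(t)},\quad \beta_-(t)=\sigma\sqrt{2\ell(t)-26\log\ell(t)}.$$

**Lemma 1 (Regular Paths).** *With probability tending to one as $m_0\to\infty$, uniformly in the initial means and counts, the following hold for both players and all actions.*

- **(E1)** *$\sigma|Z_{k,t}|\le\beta(t)$ for every $t$.*
- **(E2)** *For every $t$, some $t'\in(t,\ t+(t+m_0)/\ell(t)^{10}]$ has $\sigma Z_{k,t'}\ge\beta_-(t)$.*
- **(E3)** *For all $i<j$, the total noise in plays $i+1,\dots,j$ of an action is at most $3\sigma\sqrt{(j-i)\ell(j)}$ in absolute value.*
- **(E4)** *For all $s<t$, the number of plays of $(k,j)$ in $(s,t]$ is within $3\sqrt{(t-s)\ell(t)}$ of $\sum_{s<t'\le t}\varphi_{k,t'}\psi_{j,t'}$.*

We call such paths *regular*. The analysis of the wars is deterministic and takes place on a regular path.

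We fix the game, $\sigma$ and $m_0$, and let a parameter $b$ tend to infinity. We consider rounds up to $2n$, where $\log n\asymp b^2$. All error terms are uniform over regular paths and over the states allowed by the hypotheses. The letter $c$ denotes positive constants. Put

$$m_*=\lceil b^6\rceil,\qquad \rho=n^{-0.45}.$$

An action is *sharp* if its count is at least $b^{5/2}$, and *heavy* if its count is at least $cn$. By (E1), its sample is then within $o(1)$, respectively $o(\rho)$, of its mean.

Suppose an action with count $N$ and mean $x$ is played $m$ more times, with expected payoffs $u_1,\dots,u_m$. By (E3), its new mean $x'$ satisfies, for every $v$,

$$(N+m)(x'-v)=N(x-v)+\sum_{i=1}^m(u_i-v)+e,\qquad |e|\le3\sigma\sqrt{m\,\ell(N+m)}.\tag{4}$$

Say that an action *declines* during a period if its expected payoffs there are at least a constant below its current mean. Equation (4) has two consequences.

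- **(F1)** The mean of a declining sharp action can rise by at most $O(b^2/N)=o(1)$.
- **(F2)** If two heavy actions $k,l$ of a player decline, then $x_k\ge x_l-\rho$ from the first play of $k$ to the end of the period. To see this, compare the samples at the latest play of $k$ and apply (F1) to $l$.

**Lemma 2 (Return of an Abandoned Action).** *Fix $\delta>0$ and let $|v|\le2$. Suppose an action has count $N_0\le b^3$ and mean $x_0\le1$, and its subsequent plays have the same expected payoff $\mu\ge v+\delta$. Let $s$ be a later round with $b/2\le\beta(s)\le2b$ and $x_0+\beta(s)/\sqrt{N_0}\ge v+\delta$.*

*(a) The action completes $m_*$ of these plays by round $s+s/b$, provided the player's other samples are at most $v$ in every round of $(s,s+s/b]$ until it does so.*

*(b) After $m_*$ or more such plays, it is sharp and has mean $\mu+o(1)$.*

**Lemma 3 (Fast Dynamics).** *Consider a window of $\lceil n^{0.7}\rceil$ rounds starting at $s\ge n$. Suppose the heavy actions have bounded means at $s$, and all other actions are played $n^{o(1)}$ times in the window. Let $\pi_k=N_k(s)/n$ and $\tau=(t-s)/(\sigma\sqrt n)$. Then the rescaled means $\sqrt n\,x_k(t)/\sigma$ of one player's heavy actions are uniformly within $o(1)$ of Lipschitz paths satisfying*

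$$\dot\xi_k=\frac{p_k}{\pi_k}\sum_jq_j\big(u(k,j)-x_k(s)\big).\tag{5}$$

*The same holds for the rival, with paths $\zeta$. Here $p$ and $q$ are the two players' probabilities (3), evaluated at points within $o(1)$ of $\xi(\tau)$ and $\zeta(\tau)$.*

Such a window has length of order $n^{0.2}$ in the time $\tau$.

**Lemma 4 (Joint Decline).** *Given weights and constants $c_k>0$, there is a point $\xi^*$ at which $c_kp_k(\xi^*)$ does not depend on $k$. Suppose $\dot\xi_k=-c_kp_k(\xi)+e_k(\tau)$, and let*

$$\Omega=\max_k(\xi_k-\xi_k^*)-\min_k(\xi_k-\xi_k^*).$$

*For each $\delta>0$ there is $c(\delta)>0$ such that, almost everywhere,*

$$\dot\Omega\le-c(\delta)\mathbf 1_{\{\Omega\ge\delta\}}+2\max_k|e_k|.$$

*The constant is uniform when the weights and the $c_k$ lie in a compact subset of $(0,\infty)$.*

The last lemma decides the race. Consider (3) for the actions $C,D,L$, as a function of the gaps $a=\xi_C-\xi_D$ and $w=\xi_C-\xi_L$. Let $g(a,w)=r_C-r_D$, and continue to write $\theta_k$ for the samples.

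**Lemma 5 (Effect of a Third Action).** *Let $\varepsilon$ be small and $\lambda$ be small given $\varepsilon$. Suppose*

$$\pi_C\in[0.99,1.01],\qquad \pi_D\in[0.2\varepsilon,0.3\varepsilon],\qquad \pi_L\in[1.7\lambda,1.8\lambda].$$

*Let $(a_0,w_0)$ be a point at which $r_C=r_D=10r_L$.*

*(a) At this point, $\mathsf P(\theta_D>\theta_C)\le0.32\varepsilon$ and $\mathsf P(\theta_L>\theta_C)\le0.2\lambda$.*

*(b) We have $g(a_0,w)\ge0$ for $w\ge w_0$, and $g(a_0,w)\ge\kappa$ for $w\ge w_0+1$, where $\kappa=\kappa(\varepsilon,\lambda)>0$.*

Under independence of irrelevant alternatives, $g(a_0,w)$ would be zero for every $w$.

### 3.2 Permanent Collusion

Let $\log^*T$ be the number of logarithms needed to bring $T$ below $1$.

**Theorem 1.** *For every sufficiently small $\varepsilon>0$ there are $\lambda,\eta>0$ with the following property. Take any game satisfying Assumption 1 and any $\sigma>0$. Let $\mathcal C$ be the event that*

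*(a) the profile $(D,D)$ is never played;*

*(b) $\displaystyle\liminf_{T\to\infty}\frac1T\#\{t\le T:(i_t,j_t)=(C,C)\}\ge1-\varepsilon$;*

*(c) all rounds without $(C,C)$ lie in intervals $(\sqrt{n_i},2n_i]$, where $n_1<n_2<\cdots$ and $\log n_{i+2}\asymp n_i$, and*

$$\sum_{t\le T}\frac1t\,\mathbf 1_{\{(i_t,j_t)\ne(C,C)\}}=O(\log^*T).$$

*Then $\mathsf P(\mathcal C)>0$ for every choice of prior means, and $\mathsf P(\mathcal C)\ge1-\varepsilon$ for some choice.*

By (c), each player's expected payoffs, averaged with weights $1/t$, converge on $\mathcal C$ to its payoff at $(C,C)$. The margin of dominance is small relative to the range of payoffs. It can be arbitrarily large relative to the noise, because $\sigma$ is chosen after the game.

The next observation, proved in Appendix E, limits how much the conclusion can be strengthened.

**Proposition 1.** *In any finite game with at least two actions per player, the following hold almost surely.*

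*(a) If $(\varphi_t,\psi_t)$ converges, its limit is a Nash equilibrium.*

*(b) There is a finite $K$ such that, for all large $t$, no profile is played in every round of $(t,e^{Kt}]$.*

Part (a) rules out convergence of the choice probabilities to $(C,C)$. The same applies to the Prisoner's Dilemma simulated by Xiong, Chen and Gao. Part (b) forces $\log n_{i+1}=O(n_i)$, so the order $\log^*T$ for the number of wars is the smallest possible.

## 4 Proof Sketch of Theorem 1

The complete proof is in Appendices C and D.

**Step 1: Two interleaved clocks.** The players take turns as *deviator* and *punisher*. A *kit* consists of one player's actions $L,D$ and the other player's actions $U,V$, so there are two kits. We write $x_k,N_k$ for the means and counts of a kit's deviator, and $y_k,M_k$ for those of its punisher.

A kit is *set for $b$* if its four means are at most $\gamma/2$, its four counts lie in $[N_L,b^3]$, and

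$$I_L(b)=u(C,C),\qquad I_U(b)\in[0.12,0.14],\qquad I_D(b),\,I_V(b)\in[\gamma,5\gamma].\tag{6}$$

Here $u(C,C)$ is the deviator's payoff. Such a kit starts a war when $\beta(t)$ reaches about $b$.

A kit *rests at $b$* if one of the following holds.

- **(R1)** All four actions have $I_k(2b)\le-1$.
- **(R2)** All four counts lie in $[b^{5/2},\exp(b^{3/2})]$. The means of $L,D$ lie in $[-\gamma/2,\gamma/2]$, and those of $U,V$ lie in $[-\gamma/2,6\gamma]$.

**Step 2: One war.** Put $h=I_U(b)$ and $h'=I_V(b)$. A war starting at round $n$ has five stages.

| Stage | Deviator | Punisher | Approximate length | How it ends |
|---|---|---|---|---|
| 1 | $L$ | $C$ | $(1-h)\lambda n$ | $y_C$ falls to $h$ and $U$ returns |
| 2 | $L$ and $C$, then $D$ | $U$ | $(101-h)\lambda n$ | $y_U$ falls to $h$ |
| 3 | $D$ | $C$ and $U$ | $h\varepsilon n$ | $y_C$ falls to $h'$ and $V$ returns |
| 4 | $D$, then $C,L,D$ | $V$ | $h\varepsilon n$ | $y_V$ falls to $h'$ |
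| 5 | $C,L,D$ | $V$, then $C$ | $n^{0.7}$ | $C$ wins the race |

**Proposition 2.** *Suppose Assumption 1 holds, the path is regular, and $b$ is large. At round $s=\lfloor\exp(b^{7/4})\rfloor$, let one kit be set for $b$ and let the other rest at $b$. Suppose each player's $C$ has count at least $s-\sqrt s$ and mean within $s^{-1/3}$ of $u(C,C)$. Then there is $n$ with $\log n=(1+o(1))b^2/(2\sigma^2)$ such that:*

*(i) In $(s,n]$ the profile is $(C,C)$, except for $m_*$ plays of $L$ by the deviator, all after round $\sqrt n$.*

*(ii) In $(n,2n]$ the punisher never plays $D$, and at most $\varepsilon n/2$ rounds differ from $(C,C)$.*

*(iii) At round $2n$, both means of $C$ lie in $[1/3,1]$. The first kit has means as in (R2), and*

$$\frac{N_L}{\lambda n}\in[1.7,1.8],\quad \frac{N_D}{\varepsilon n}\in[0.2,0.3],\quad \frac{M_U}{\lambda n}\in[100,102],\quad \frac{M_V}{\varepsilon n}\in[0.11,0.15].$$

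*(iv) Under (R1), the second kit is unchanged. Under (R2), its $L,D$ are unchanged, while its $U,V$ end with means in $[-\gamma/2,\gamma/2]$ and counts multiplied by at most $1+5\gamma$.*

**Step 3: Repetition.** The count ratios in (iii) reproduce (6) at a new clock value of order $\sqrt n$. Each war therefore prepares the next war but one, which occurs at time $e^{\Theta(n)}$. A single regular path supports all the wars.

## 5 Conclusion

Strictly dominant actions do not guarantee that independent Thompson samplers reach equilibrium. A convergence theorem that covers games of this kind needs a further restriction, such as the comparison across the rival's actions in (1).

Our result is a worst-case statement. It uses five actions and widely separated payoffs, and it makes no claim about two-action games. The priors that give probability near one are asymmetric and pessimistic about every action except $C$. For general priors the probability we obtain is tiny, and the time scales are beyond simulation. The wars are short but costly, so we do not claim that the ordinary running average of payoffs stays above the equilibrium payoff. It would be interesting to know whether the same mechanism operates under standard demand models.

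## Appendix A: Proofs of Lemmas 1–4

**Proof of Lemma 1.** For a given action and $t$, (E1) fails with probability at most $1/((t+m_0)\ell(t)^2)$.

The Gaussian lower tail bound gives $\mathsf P(\sigma Z\ge\beta_-(t))\ge c\,\ell(t)^{12.5}/(t+m_0)$. Hence (E2) fails at $t$ with probability at most $\exp(-c\,\ell(t)^{2.5})$.

Generate each action's noise in advance, indexed by play number. Then (E3) fails for $(i,j)$ with probability at most $2(j+m_0)^{-4.5}$. By Azuma's inequality, (E4) fails for $(s,t)$ with probability at most $2(t+m_0)^{-4.5}$. The sum of all these bounds tends to zero as $m_0\to\infty$. ∎

**Proof of Lemma 2.** For $t\in[s,2s]$ we have $\beta_-(t)\ge\beta(s)-o(1)$. After $m$ plays, let $N=N_0+m$ and let $x$ be the mean. By (4),

$$N\Big(x+\frac{\beta_-(t)}{\sqrt N}-v\Big)\ge\frac{\delta N}2+\beta_-(t)\big(\sqrt N-\sqrt{N_0}\big)-3\sigma\sqrt{m\,\ell(N)}.$$

The right side is positive if $m=0$, or if $N$ exceeds a constant independent of $b$. In the remaining finitely many cases it is positive for large $b$, because of the middle term.

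By (E2), the action is therefore played at least once every $O(s/b^{20})$ rounds until it has $m_*$ plays. This proves (a).

For (b), the hypotheses give $N_0|x_0-\mu|=O(N_0+b\sqrt{N_0})=O(b^3)$. Apply (4) with $v=\mu$. ∎

**Proof of Lemma 3.** Evaluate $p,q$ at the actual rescaled means. Heavy counts change by a factor $1+O(n^{-0.3})$ in the window. This changes the law of the samples by $O(n^{-0.3})$ in total variation. By (E4), the choice probabilities of the other actions sum to $O(n^{0.36})$ over the window.

Using (E4) again, the number of plays of a heavy pair $(k,j)$ in any initial part of the window is $\sum p_kq_j+O(n^{0.4})$. Apply (4) with $v=x_k(s)$. Since $x_k(t)-x_k(s)=O(n^{-0.3})$, replacing $N_k(t)$ by $N_k(s)$ costs another $O(n^{0.4})$. Thus

$$\pi_kn\big(x_k(t)-x_k(s)\big)=\sum_{s<t'\le t}p_k\sum_jq_j\big(u(k,j)-x_k(s)\big)+O(n^{0.4}).$$

Divide by $\sigma\pi_k\sqrt n$, drop the resulting error $O(n^{-0.1})$, and interpolate linearly. ∎

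**Proof of Lemma 4.** Let $p^*$ be the probability vector proportional to $(1/c_k)$. As in Hofbauer and Sandholm (2002), consider

$$\mathsf E\max_k(\xi_k+Z_k/\sqrt{\pi_k})-p^*\!\cdot\xi.$$

This function has gradient $p(\xi)-p^*$ and is at least $\max_k\xi_k-p^*\!\cdot\xi$. It is therefore coercive modulo common shifts, and has a minimizer $\xi^*$ with $p(\xi^*)=p^*$.

Let $k$ maximize and $l$ minimize the coordinates of $\xi-\xi^*$. Monotonicity gives $p_k(\xi)\ge p^*_k$ and $p_l(\xi)\le p^*_l$. If $\Omega\ge\delta$, it also gives $p_l(\xi)\le p_l(\xi^*+\delta\mathbf e_k)<p_l^*$. Subtract the equations for $k$ and $l$, using $c_kp_k^*=c_lp_l^*$. Uniformity follows by compactness. ∎

## Appendix B: Proof of Lemma 5

In this proof $\varepsilon$ is fixed and $s=\pi_L^{-1/2}\to\infty$. Constants may depend on $\varepsilon$. Normalize $\xi_C=0$ and fix $a=a_0$. Define

$$Y=\max(\theta_C,\theta_D),\qquad W=\frac{\mathbf 1_{\{\theta_C>\theta_D\}}}{\pi_C}-\frac{\mathbf 1_{\{\theta_D>\theta_C\}}}{\pi_D}.$$

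Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Since $\theta_L\sim\mathcal N(-w,s^2)$,

$$g(a_0,w)=\mathsf E\Big[W\,\Phi\Big(\frac{Y+w}s\Big)\Big].\tag{7}$$

At $w_0$ we have $r_C=(\pi_C+\pi_D+\pi_L/10)^{-1}$. Hence $p_D\le0.31\varepsilon$, $p_L\le0.19\lambda$, and $p_L\asymp s^{-2}$. Since $g(a_0,w_0)=0$, equation (7) gives $\mathsf EW=O(s^{-2})$. Equivalently,

$$\mathsf P(\theta_D>\theta_C)=\frac{\pi_D}{\pi_C+\pi_D}+O(s^{-2}).\tag{8}$$

In particular, $a_0$ is bounded and $Y$ has uniformly Gaussian tails.

*Part (a).* The first bound follows from (8). Put $t_0=w_0/s$. Since $p_L\to0$, we have $t_0\to\infty$. Also $p_L\le\mathsf P(\theta_L>\theta_C)\le e^{-t_0^2/4}$, so

$$t_0^2\le8\log s+O(1).\tag{9}$$

It follows that $\Phi(-t_0-y/s)/\Phi(-t_0)\to1$ uniformly for $|y|\le\sqrt s$. Both $Y$ and $\theta_C$ leave this range with probability $o(s^{-2})$. Hence $\mathsf P(\theta_L>\theta_C)=(1+o(1))\,\mathsf P(\theta_L>Y)\le0.2\lambda$.

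*Part (b).* Let $\varsigma^2=1/\pi_C+1/\pi_D$ and $z=a_0/\varsigma$. Gaussian integration gives

$$\mathsf E[\theta_C;\theta_C>\theta_D]=\frac{\phi(z)}{\pi_C\varsigma},\qquad \mathsf E[\theta_D;\theta_D>\theta_C]=\frac{\phi(z)}{\pi_D\varsigma}-a_0\Phi(-z).$$

By (8), $z>0$. Using $\Phi(-z)\le\phi(z)(z^{-1}-z^{-3}+3z^{-5})$, we obtain

$$\mathsf E[WY]=\frac{\varsigma}{\pi_D}\Big[z\Phi(-z)-\phi(z)\Big(1-\frac{\pi_D}{\pi_C}\Big)\Big]\le\frac{\varsigma\phi(z)}{\pi_D}\Big[-\frac1{z^2}+\frac3{z^4}+\frac{\pi_D}{\pi_C}\Big].$$

By (8) again, $z^2\sim2\log(1/\varepsilon)$ as $\varepsilon\to0$, whereas $\pi_D/\pi_C\le\varepsilon$. So $\mathsf E[WY]\le-c$ when $\varepsilon$ is small.

Differentiate (7) and put $t=w/s$. For $1\le t\le s$, Taylor expansion gives

$$\partial_wg(a_0,w)=\frac{\phi(t)}s\,\mathsf E\big[We^{-tY/s-Y^2/(2s^2)}\big]=\frac{\phi(t)}s\Big(-\frac ts\,\mathsf E[WY]+O(t^2/s^2)\Big).$$

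The term $\mathsf EW$ has been absorbed into the error. Hence there is $c_1>0$ such that $\partial_wg\ge c\,t\phi(t)/s^2$ for $1\le t\le c_1s$.

Thus $g(a_0,\cdot)$ increases on $[w_0,c_1s^2]$. By (9), $g(a_0,w_0+1)\ge cs^{-6}$. For $w\ge c_1s^2$, equation (7) gives

$$|g(a_0,w)-\mathsf EW|=O\big(\mathsf P(\theta_L>\theta_C)\big)=O(e^{-cs^2}).$$

So beyond $c_1s^2$ the function can fall by only $o(s^{-6})$. This proves (b). ∎

## Appendix C: Proof of Proposition 2

The deviator and punisher are those of the kit that is set. For the deviator, write $R=u(C,C)$, $R_L=u(L,C)>R$ and $d=u(D,U)\in(-\eta,\eta)$. Recall that $h=I_U(b)$ and $h'=I_V(b)$.

We write $X\approx Y$ if $X/Y$ can be made arbitrarily close to one by taking $\varepsilon,\lambda,\eta$ small in that order and then $b$ large. Until Stage 5, constants may depend on the whole game.

**The resting kit.** It consists of the punisher's $L,D$ and the deviator's $U,V$. Call the last two *idle*. The stages below maintain

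$$\beta(t)\le2b,\qquad x_C\ge-3\eta,\qquad y_C\ge\gamma-o(1).$$

The following facts hold up to any round through which these bounds hold, so they can be used inductively.

Under (R1), none of the four actions is played. Under (R2), all four are sharp, and the punisher's $L,D$ are not played. An idle action therefore meets only $C,U,V$ and earns at most $-2+\eta$.

An idle action is played only when its mean is at least $-3\eta-o(1)$, so its mean stays at least $-\gamma/2$. By (4) with $v=-\gamma/2$, its count grows by a factor at most $1+5\gamma$. In particular, there are only $n^{o(1)}$ idle plays.

Finally, once the deviator plays a sharp action whose mean is $v$, the idle means stay below $v+o(1)$, by (F1). In Stage 4 this happens with $v\le\eta$, which proves (iv).

**Stage 0: Waiting.** Fix a small $\delta\in(0,R_L-R)$. Let $t^\pm$ be the first round with $\beta(t)\ge b\pm\delta\sqrt{N_L}$, where $N_L$ is the count at round $s$. By (6), $\sqrt{N_L}\le2b$.

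The other counts in the kit are at least $N_L$, and $\beta(4t)-\beta(t)=o(1)$. So up to round $2t^+$, the samples of $D,U,V$ are at most $0.14+\delta+o(1)$. Both means of $C$ stay within $o(1)$ of their payoffs at $(C,C)$ while $L$ has at most $m_*$ new plays. Hence only $L$ can interrupt cooperation, and it cannot do so before $t^-$.

Apply Lemma 2 at round $t^+$, with $v=R+\delta/2$ and margin $\delta/2$. The $m_*$-th new play of $L$ occurs at a round $n\le2t^+$.

Since $\delta$ is arbitrary, $\beta(t)=b+o(\sqrt{N_L})$ from the first new play of $L$ through round $2n$. This gives the formula for $\log n$ and (i). It also shows that, until they are played, $D,U,V$ have $I_k(\beta(t))=I_k(b)+o(1)$.

**Stage 1: The lure.** Now $L$ is sharp with mean $R_L+o(1)$, so the deviator plays only $L$. The punisher's $C$ declines. Its $U$ is not played before $y_C\le h+o(1)$. By then $L$ is heavy, so the first $m_*$ plays of $U$ change $x_L$ by $o(1)$.

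Let $n_1$ be the round of the $m_*$-th new play of $U$. For any fixed small $\delta>0$, Lemma 2 places $n_1$ at most $o(n)$ rounds after $y_C$ reaches $h-\delta$. Hence $y_C(n_1)=h+o(1)$. By (4), the stage has length $\approx(1-h)\lambda n$.

**Stage 2: The deviator discovers $D$.** Let $n_2$ be the first round after $n_1$ with $y_U\le y_C+n^{-0.4}$. For the first $cn$ rounds the deviator still plays $L$, and $y_U$ is near $1000$. After that $U$ is heavy. So the punisher plays only $U$ until $n_2$.

The deviator's $C$ and $L$ decline. With $v=\max(x_C,x_L)$, (F2) gives $x_L=v+o(1)$ and $x_C=\min(v,R)+o(1)$.

Each play of $D$ has expected payoff $d$, and $I_D(b)\ge\gamma>d$. By Lemma 2(b), $D$ has at most $m_*$ new plays before $v\le d+o(1)$. If $v$ reaches $d-\delta$, Lemma 2 makes $D$ sharp with mean $d+o(1)$ within $o(n)$ rounds, after which $C$ and $L$ are not played. Hence $v\ge d-o(1)$ throughout.

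By (4), the numbers of plays since $n_1$ satisfy

$$\#L\ge0.4\lambda n(R_L-v)-o(n),\qquad \#C\le101\lambda n(R_L-v)+o(n).$$

While $D$ has $o(n)$ plays, (4) applied to $U$ gives

$$M_U(y_U-h)\ge999\,\#L-2.2\,\#C-o(n)\ge170\lambda n(R_L-v)-o(n).$$

So the stage does not end before $v=d+o(1)$. At that point $\#L\approx(1-h)\lambda n$ and $\#C\approx100\lambda n$, and $M_U(y_U-h)$ lies between $160\lambda n$ and $1000\lambda n$.

All but $o(n)$ of the remaining rounds go to $D$, against which $U$ earns about $-1/\eta$. The stage therefore ends after $\Theta(\eta\lambda n)$ plays of $D$. At $n_2$, the action $D$ is heavy and

$$x_D=d+o(\rho),\qquad d-o(1)\le x_C,\,x_L\le d+\rho.$$

**Stage 3: The deviator profits from $D$.** We first show that $D$ keeps its lead when the punisher starts playing $C$ again.

Apply Lemma 3 at $n_2$, with heavy actions $C,L,D$ and $C,U$. Measure the deviator's means from $d$. The term containing $d-x_D(n_2)$ in (5) integrates to $o(1)$ over the window, so we absorb it into the approximation. Then

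$$\dot\xi_D=\alpha_Dp_Dq_C,\qquad \dot\xi_k=p_k(\alpha_kq_C-\alpha_k'q_U)\quad(k=C,L),$$

with coefficients between positive constants.

Let $J=\xi_D-\max(\xi_C,\xi_L)$, so that $J(0)\ge-O(n^{0.05})$. The gap $\zeta_U-\zeta_C$ starts at order $n^{0.1}$ and has bounded speed. Hence $q_C=o(1)$ for $\tau\le cn^{0.1}$.

Since $p_D\to1$ as $J\to\infty$, there is a constant $\Gamma$ such that

$$J\ge\Gamma-1\quad\Longrightarrow\quad p_D\ge\tfrac12,\quad \dot J\ge cq_C,\quad \dot\zeta_U\le-cq_U.\tag{10}$$

While $J\le\Gamma$ and $q_C=o(1)$, the higher of $C,L$ has choice probability at least $c$, so $\dot J\ge c$. Thus $J$ reaches $\Gamma$ by time $O(n^{0.05})$. By (10), it never falls below $\Gamma$ afterwards.

From then on, $\zeta_U-\zeta_C$ decreases at rate at least $c$ whenever it exceeds a suitable constant. Hence $q_C\ge c$ from time $O(n^{0.1})$ onward, and so $\dot J\ge c$ and $\dot\xi_D\ge c$.

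By time $O(n^{0.1})$ we have $J\ge n^{0.06}$, and the deviator stops playing $C$ and $L$. Their means are then at most $d+O(n^{-0.4})$. At the end of the window, $N_D(x_D-d)\ge cn^{0.7}$.

Let $n_3$ be the round of the $m_*$-th new play of $V$. Since $D$ earns at least $d$ against $C$ and $U$, (4) shows that $N_D(x_D-d)$ can drop by only $O(n^{0.51})$ before $n_3$. So $x_D\ge d+cn^{-0.3}$, and the deviator plays only $D$ and idle actions until $n_3$.

The punisher's $C$ and $U$ now decline together, by (F2). By (4), $U$ receives $O(\eta\lambda n)$ plays. When $y_C$ reaches $h/2$, the action $C$ has received $\approx h\varepsilon n/2$ plays. Then $x_D\ge1/2$, and idle plays cease. All plays of $V$ in this stage therefore meet $D$ and earn about $1/4$.

As in Stage 1, Lemma 2 gives $y_C(n_3)=h'+o(1)$. The stage has length $\approx h\varepsilon n$, and $N_D(x_D-d)\approx h\varepsilon n$ at its end.

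Finally, apply Lemmas 3 and 4 to the punisher's $C,U$ in the window ending at $n_3$, with $c_j=n(y_j-u(j,D))/M_j$ evaluated at its start. By (F2), $\Omega$ starts at $O(n^{0.05})$, so it ends at $o(1)$. The equilibrium odds of $U$ against $C$ are $c_C/c_U\le110\lambda\eta/\varepsilon$. Hence the punisher's samples satisfy

$$\mathsf P(\theta_U>\theta_C)\le\eta\qquad\text{at round }n_3.\tag{11}$$

**Stage 4: Three estimates fall together.** Let $n_4$ be the first round after $n_3$ with $y_V\le y_C+n^{-0.4}$. For the first $cn$ rounds the deviator plays only $D$, and $y_V$ is near $1/4$. After that $V$ is heavy. So the punisher plays only $V$ until $n_4$, and (11) still holds then.

The deviator's $D$ falls to $d+o(1)$ after $\approx h\varepsilon n$ plays. At that point $M_V(y_V-h')\approx h\varepsilon n/4$.

Next, $C,D,L$ decline together. When their common level is $d-\Delta$ with $\Delta\le\eta$, (4) shows that they have received $\approx N_C\Delta$, $N_D\Delta$ and $N_L\Delta/10$ further plays, up to $o(n)$. These plays reduce $M_V(y_V-h')$ by $\approx n\Delta/\eta$, up to $o(n)$. So the stage ends at $\Delta\approx h\varepsilon\eta/4$.

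All three actions have been played during the decline. At $n_4$ their means are therefore within $\rho$ of each other, and they lie in $[-2\eta,\eta]$. The counts are

$$N_C\approx M_C\approx n,\quad N_L\approx2(1-h)\lambda n,\quad N_D\approx2h\varepsilon n,$$
$$M_U\approx(101-h)\lambda n,\quad M_V\approx h\varepsilon n.\tag{12}$$

Since $h\in[0.12,0.14]$, these meet the bounds in (iii) and the hypotheses of Lemma 5.

**Stage 5: The race.** Apply Lemma 3 at $n_4$, with heavy actions $C,D,L$ and $C,U,V$. In this stage $K,K_1$ denote constants depending only on $\varepsilon$ and $\lambda$. We choose $\delta$ small given $\varepsilon,\lambda$, and then $\eta$ small given $\delta$.

With $\omega_C=\omega_D=1$ and $\omega_L=10$, equation (5) gives

$$\big|\dot\xi_k-r_k(\xi)(q_C-\omega_kq_V)\big|\le K(\eta+q_U)+o(1).\tag{13}$$

Use Lemma 4 with $c_k=\omega_k/\pi_k$. The gaps $(a_0,w_0)$ of its point $\xi^*$ satisfy $r_C=r_D=10r_L$. For small $\eta$,

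$$\dot\Omega\le-c(\delta)/2+K(1-q_V)\qquad\text{whenever }\Omega\ge\delta.\tag{14}$$

Call the state *safe* if $a\ge a_0-\delta_0$ and $w\ge w_0-\delta_0$. By Lemma 5(a), we can choose $\delta_0=\delta_0(\varepsilon,\lambda)>0$ so that $p_D\le\varepsilon/3$ and $p_L\le\lambda/4$ in safe states. The entries of (2) then give

$$r_C-r_L\ge0.8,\qquad \dot\zeta_C\ge q_C/4,\qquad \dot\zeta_U\le0,\qquad \dot\zeta_V\le-q_V/\eta.\tag{15}$$

*The gaps settle.* Put $H=\zeta_V-\zeta_C$. It starts at order $n^{0.1}$ and has bounded speed. Up to $\tau_1=n^{0.07}$, the punisher therefore plays only $V$, and $q_V=1-o(1)$. Since $\Omega(0)=O(n^{0.05})$, (14) gives $\Omega(\tau_1)\le\delta$.

From $\tau_1$ on, we argue up to the first exit from the safe region and show that no exit occurs. By (11) and (15), the punisher has $\zeta_U\le\zeta_C$ and $q_U\le\mathsf P(\theta_U>\theta_C)\le2\eta$.

*The punisher switches quickly.* Choose $H_0$ so that $\mathsf P(\theta_V>\theta_C)=\delta$ when $H=-H_0$. While $H\ge-H_0$, we have $q_V\ge\delta-2\eta-o(1)\ge\delta/2$, so $\dot H\le-\delta/(2\eta)$. Thus $H$ reaches $-H_0$ at a time $\tau_2=O(n^{0.1})$.

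For $H\ge1$ we have $1-q_V\le2\Phi(-(H-1)/K)$. Changing variables from $\tau$ to $H$ gives

$$\int_{\tau_1}^{\tau_2}(1-q_V)\,d\tau\le\frac{2\eta}\delta(H_0+K).$$

The number $H_0$ is bounded in terms of $\varepsilon$ and $\delta$. For small $\eta$, (14) therefore gives $\Omega\le2\delta$ on $[\tau_1,\tau_2]$. In particular, $|a-a_0|,|w-w_0|\le2\delta$, and the state is safe.

*Cooperation wins.* After $\tau_2$, (15) keeps $H\le-H_0$, so $q_C\ge1-2\delta$. By (13) and (15),

$$\dot w\ge\tfrac12,\qquad \dot a\ge g(a,w)-K\delta.$$

The function $g$ is $K$-Lipschitz and increasing in $a$. Since $w\ge w_0-2\delta$, Lemma 5(b) gives

$$\dot a\ge-K(a_0-a)_+-K\delta.$$

By Gronwall's inequality, $a\ge a_0-K_1\delta$ on $[\tau_2,\tau_2+3]$. From time $\tau_2+3$ on, we have $w\ge w_0+1$. Whenever $a\ge a_0-2K_1\delta$, Lemma 5(b) then gives

$$\dot a\ge\kappa-2KK_1\delta-K\delta\ge\kappa/2$$

for small $\delta$. Taking also $2K_1\delta<\delta_0$, we conclude that the state stays safe throughout the window.

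At the end of the window, each of $a$, $w$, $\zeta_C-\zeta_U$ and $\zeta_C-\zeta_V$ is at least $cn^{0.2}$. So each player's $C$ leads its other heavy actions by $cn^{-0.3}$.

By (4), further plays of $(C,C)$ and the $n^{o(1)}$ idle plays can reduce these leads by only $n^{-1+o(1)}$. Hence no other heavy action is played through round $2n$. At that round both means of $C$ are $\approx1/2$.

The window changes the other heavy means by $o(1)$ and their counts by $o(n)$. With (12), this proves (iii). The five stages have total length $\approx2h\varepsilon n$, which proves (ii). ∎

## Appendix D: Proof of Theorem 1

Choose $m_0$ so that regular paths have probability at least $1-\varepsilon$.

**Initial states.** Call a state *prepared* if all counts equal a common value $\nu\in\{1,2\}$, both means of $C$ lie in $[0,2]$, and the two kits are set for $b_1$ and $b_2$, where $b_1$ is sufficiently large and $b_1^2\le b_2\le3b_1^2$.

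For either $\nu$, the prepared mean vectors form a set with nonempty interior. For $\nu=1$, an example is given by prior mean $1$ for $C$ and, in kit $i$, the prior means

$$u(C,C)-b_i\ \text{ for }L,\qquad 0.13-b_i\ \text{ for }U,\qquad 3\gamma-b_i\ \text{ for }D\text{ and }V.$$

We show that every regular path from a prepared state belongs to $\mathcal C$.

Put $s_i=\lfloor\exp(b_i^{7/4})\rfloor$. Up to $s_1$ we have $\beta(t)=o(b_1)$, so every sample other than those of $C$ is at most $-b_1/2$. By (E1) and (E3), the samples of $C$ are bounded below by a constant while $(C,C)$ is played. So $(C,C)$ is played through round $s_1$. The second kit satisfies (R1), and Proposition 2 applies with $b=b_1$.

**Induction.** Suppose Proposition 2 has been applied with $b_1,\dots,b_i$, giving $n_1,\dots,n_i$, and that $b_j\ge b_{j-1}^2$ for $2\le j\le i$. Since $\log n_j\asymp b_j^2$, we have $n_j\ge n_{j-1}^3$. We verify the hypotheses for the next war.

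*The other kit is set.* For $i=1$ it is unchanged, and hence set for $b_2$. For $i\ge2$ it was used in war $i-1$ and rested in war $i$. By (iii) and (iv), its four means lie in $[-\gamma/2,\gamma/2]$, and

$$\sqrt{N_L/M_U}\in[0.128,0.135],\qquad \sqrt{N_L/N_D},\ \sqrt{N_L/M_V}\in[2.3\gamma,4.1\gamma].$$

Define $b_{i+1}=(u(C,C)-x_L)\sqrt{N_L}$. The index of each of $U,D,V$ at $b_{i+1}$ is its mean plus $u(C,C)-x_L$ times the corresponding square root. This multiplier is within $\gamma$ of $1$, so (6) holds.

Moreover, $b_{i+1}^2\asymp n_{i-1}$. All four counts are therefore at most $b_{i+1}^3$, and the kit is set for $b_{i+1}$.

*The clocks stay separated.* We need $b_{i+1}\ge b_i^2$. For $i=1$ this holds by choice. For $i=2$ it follows from $b_3^2\asymp n_1=e^{\Theta(b_1^2)}$ and $b_2\le3b_1^2$. For $i\ge3$ it follows from $n_{i-1}\ge n_{i-2}^3$.

*The kit just used rests.* Its counts are of order $n_i$, and $\log n_i=O(b_i^2)=O(b_{i+1})$. Also $n_i\ge b_{i+1}^3$. For $i=1$ this follows from $b_2\le3b_1^2$, and for $i\ge2$ from $n_i\ge n_{i-1}^3$. Together with (iii), this gives (R2) at $b_{i+1}$.

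*The players cooperate until $s_{i+1}$.* For $t\le s_{i+1}$ we have $\beta(t)=o(b_{i+1})$. For an action in the set kit, $I_k(\beta(t))$ is a convex combination of its mean and $I_k(b_{i+1})$, with weight $o(1)$ on the latter. Hence all samples in both kits are at most $6\gamma+o(1)$.

By (E1) and (4), the samples of $C$ stay above $1/3-o(1)$. So $(C,C)$ is played throughout $(2n_i,s_{i+1}]$. Since $n_i=s_{i+1}^{o(1)}$, the hypotheses on $C$ hold at $s_{i+1}$. This completes the induction.

**The three properties.** The punisher never plays $D$ during a war, and neither player does so between wars. This proves (a).

For $n_i\le T<n_{i+1}$, parts (i) and (ii) bound the number of rounds up to $T$ without $(C,C)$ by

$$2n_{i-1}+\varepsilon n_i/2+O(\log^3T)\le(\varepsilon/2+o(1))T.$$

This proves (b).

For (c), we have $\log n_{i+2}\asymp b_{i+2}^2\asymp n_i$. So only $O(\log^*T)$ of the intervals $(\sqrt{n_i},2n_i]$ meet $[1,T]$. Each contributes at most $\varepsilon/2+O(\log^3n_i/\sqrt{n_i})$ to the harmonic sum.

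**The probabilities.** Prepared priors with $\nu=1$ give $\mathsf P(\mathcal C)\ge1-\varepsilon$.

Now take arbitrary prior means. Every action always has positive choice probability, and rewards have positive densities. So, with positive probability, each player uses each action once in the first five rounds, the two use $D$ in different rounds, and the resulting state is prepared with $\nu=2$. By the Markov property, the argument above applies from that state. Shifting time by five rounds does not affect (a)–(c). Hence $\mathsf P(\mathcal C)>0$. ∎

## Appendix E: Proof of Proposition 1

We use Lemmas 1 and 4 of Xiong, Chen and Gao (2024): in every finite game, almost surely each action is played infinitely often and all posterior means stay bounded. Rescaling extends these from $\sigma=1$ to every $\sigma$.

*(a)* Given the past and $i_t=k$, Player 1's reward has mean $(A\psi_t)_k$ and bounded variance. By the martingale strong law, $x_k\to(A\psi)_k$ almost surely on the event that $\psi_t$ has a limit $\psi$. All posterior variances tend to zero, so actions that are not best responses to $\psi$ have vanishing probability. The same argument applies to Player 2.

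*(b)* Fix an integer $K_0$. Suppose Player 1 has repeated one action since round $t$ and all its means lie in $[-K_0,K_0]$. Any other action has count at most $t+1$. In each round, its sample beats that of the repeated action with conditional probability at least

$$\tfrac12\Phi\big(-2K_0\sqrt{t+1}/\sigma\big)\ge e^{-K_1t}$$

for a constant $K_1$. The probability that both the repetition and the bound last until round $e^{2K_1t}$ is therefore summable in $t$. Apply the Borel–Cantelli lemma for each $K_0$. ∎
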